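\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\att}{\rightsquigarrow}
\newcommand{\negf}{\mathord{\sim}}
\newcommand{\Def}{\mathit{Def}}
\newcommand{\Gr}{\mathit{Gr}}
\newcommand{\Sk}{\mathit{Sk}}
\newcommand{\Cr}{\mathit{Cr}}
\newcommand{\Pref}{\mathit{Pref}}
\newcommand{\supp}{\mathit{supp}}

\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Preferred Explanations and Dialogical Proof:\\ A Trichotomy for Countable Argumentation Frameworks and Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when dialogues can yield exactly the preferred skeptical explanations of an observation. We consider countable argumentation frameworks, possibly infinite hypotheses and all $F_\sigma$ preference orders. Depending on the order, either the usual dialogue suffices on a modified framework, or it does not but one exchange of roles does, or there is a framework for which no Borel game of length $\omega$ suffices. The last case holds exactly when the consequences of preferred explanations can depend on the model of set theory. Minimality under inclusion falls in this case. We obtain a finite abductive logic program, with one function symbol, for which the existence of a minimal skeptical explanation can be changed by forcing and is independent of ZFC, if ZFC is consistent.
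\end{abstract}

\section{Introduction}

In abstract argumentation~\cite{dung}, an observation is explained by a change to an argumentation framework (AF) that makes a supporting argument accepted~\cite{sakama,booth}. Booth, Gabbay, Kaci, Rienstra and van der Torre~\cite{booth} gave a dialogical proof theory for this form of abduction, in which a proponent persuades an opponent by means of hypothetical moves. They instantiated their model with abductive logic programs (ALPs), dropping the acyclicity requirement of Inoue and Sakama~\cite{inoue}. Their dialogues yield all explanations, good or bad. They ended by asking whether the proof theory can be made to yield only the preferred ones, under minimality or under an arbitrary preference.

When there are finitely many hypotheses, as in their paper, there is a simple solution: the opponent may name a better hypothesis and take over the burden of proof. A finite program with a function symbol, however, generates a countable AF, and an explanation may have to assume infinitely many facts (example~\ref{ex:gap}). The basic dialogues remain sound and complete in this setting, but a better hypothesis can no longer be named in one move. The question is then whether any form of dialogue can do the job.

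We answer it for countable AFs and for every preference that is an $F_\sigma$ strict partial order. This class includes inclusion, cardinality, additive costs, lexicographic priorities and Pareto dominance over summable costs. A dialogue protocol may be any game of length $\omega$ with Borel rules. We prove three things.

\begin{enumerate}
\item There are exactly three kinds of preference (theorem~\ref{thm:tri}). They are distinguished by two patterns in the order, which we call a \emph{perfect matching} and a \emph{perfect fan}. Without a matching, the preference can always be absorbed into the framework. With a matching but no fan this can fail, but one exchange of roles always suffices. With a fan, there is a framework for which no protocol yields exactly the preferred skeptical explanations.

\item The same boundary governs dependence on set theory (theorem~\ref{thm:abs}). Protocols exist for all frameworks iff the question whether some preferred skeptical explanation supports a second observation is always absolute for forcing extensions and inner models.

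\item For minimality under inclusion, the negative results hold for finite ALPs with one function symbol (theorem~\ref{thm:lp} and corollary~\ref{cor:lp}). Existence of a minimal skeptical explanation is $\Sigma^1_3$-complete. For one such program it is equivalent to the existence of a non-constructible set of integers.
\end{enumerate}

Every undecidable problem has instances that ZFC does not settle, but the independence found here is of a stronger kind. As with the continuum hypothesis, the answer differs between models that have the same integers and the same ordinals. This cannot happen for credulous explanations or for acyclic programs (proposition~\ref{prp:cred}). Our negative results require infinite hypotheses, and our positive results assert that a protocol exists, not that it can be computed.

Section~\ref{sec:pre} collects background and section~\ref{sec:aaf} sets up the model. We prove the trichotomy in section~\ref{sec:dia} and the result on absoluteness in section~\ref{sec:abs}. Section~\ref{sec:lp} treats logic programs. Related work and open questions follow in sections~\ref{sec:rel} and~\ref{sec:con}.

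\section{Preliminaries}\label{sec:pre}

We use Dung's definitions~\cite{dung}, allowing countably many arguments.

\begin{definition}
An \emph{AF} is a pair $F=(A,\att)$ of a countable set of arguments and a binary attack relation. For $S\subseteq A$, let $\Def_F(S)$ be the set of arguments all of whose attackers are attacked by a member of $S$. A \emph{complete extension} is a fixed point of $\Def_F$ with no attack among its members. The \emph{grounded extension} $\Gr(F)$ is the least complete extension.
\end{definition}

The grounded extension is the least $S$ with $\Def_F(S)\subseteq S$. It is reached by iterating $\Def_F$ transfinitely from $\emptyset$.

We work in ZFC. Let $\Hy$ be the set of subsets of $\N$, identified with infinite binary sequences. For a finite binary string $s$, let $[s]$ be the set of sequences extending $s$. These sets generate the topology of $\Hy$. A set is $F_\sigma$ if it is a countable union of closed sets.

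A formula is $\Sigma^1_k$ (resp.\ $\Pi^1_k$) if it consists of $k$ alternating quantifiers over $\Hy$, beginning with $\exists$ (resp.\ $\forall$), followed by an arithmetical formula. A set is $\Sigma^1_k$ or $\Pi^1_k$ if such a formula defines it. Parameters from $\Hy$ are allowed unless we say otherwise. These classes contain the Borel sets and are closed under countable unions, countable intersections and Borel preimages. Frameworks, strategies, Borel sets and Borel maps are coded by members of $\Hy$ as usual. We need the following standard facts~\cite{kechris,moschovakis,jech}.

\begin{description}
\item[(F1)] For every $\Pi^1_1$ set $E\subseteq\Hy$ there is a nonempty tree $T\subseteq\bigcup_n\{0,1\}^n\times\N^n$ such that $x\in E$ iff no infinite branch of $T$ has first coordinate $x$. The tree is computable from the defining formula and its parameter, and the equivalence is provable in ZFC.
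\item[(F2)] Some $\Pi^1_1$ subset of $\Hy$ is not $\Sigma^1_1$. Some parameter-free $\Pi^1_2$ subset of $\Hy$ is not $\Sigma^1_2$, even with parameters.
\item[(F3)] (Shoenfield.) If $V_0\subseteq V_1$ are transitive models of ZFC with the same ordinals, then $\Sigma^1_2$ and $\Pi^1_2$ statements with parameters in $V_0$ have the same truth value in both.
\item[(F4)] Let $L[p]$ be the least inner model containing $p\in\Hy$, and let $L=L[\emptyset]$. The relation $a\in L[p]$ is parameter-free $\Sigma^1_2$. The statement $\Hy\subseteq L[p]$ holds in $L[p]$ and fails after a Cohen real is added. If ZFC is consistent, it neither proves nor refutes $\Hy\subseteq L$.
\end{description}

\section{Abductive AFs with preferences}\label{sec:aaf}

An argument generated by an ALP uses finitely many abducible facts, and it is available when these facts are assumed. We take this as our abstract model and number the abducibles by $\N$.

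\begin{definition}
An \emph{abductive AF} (AAF) is a triple $M=(A,\att,\supp)$, where $(A,\att)$ is an AF and $\supp$ assigns to each argument a finite subset of $\N$, its \emph{support}. A \emph{hypothesis} is a set $x\in\Hy$. The \emph{abducible AF} $F_x$ is the restriction of $(A,\att)$ to the arguments whose support is contained in $x$.

An \emph{observation} is a set $X\subseteq A$. A hypothesis $x$ is a \emph{skeptical} (resp.\ \emph{credulous}) \emph{explanation} of $X$ if every (resp.\ some) complete extension of $F_x$ meets $X$. We write $\Sk(M,X)$ and $\Cr(M,X)$ for the sets of these explanations.
\end{definition}

A hypothesis records the abducibles present after the change, so it covers removals as well as additions. Note that $x\in\Sk(M,X)$ iff $\Gr(F_x)$ meets $X$.

\begin{example}\label{ex:gap}
Take arguments $q$ and $b_n$ with empty support and $u_n$ with support $\{n\}$, for $n\in\N$. Let $b_n\att q$, $u_n\att b_n$ and $u_{n+1}\att b_n$. This AAF is generated by the two rules $Q\leftarrow\negf\mathit{gap}$ and $\mathit{gap}\leftarrow\negf h(n),\negf h(\mathit{succ}(n))$, with $h$ abducible. A hypothesis explains $\{q\}$ iff it contains at least one of any two consecutive numbers. Thus every explanation is infinite.
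\end{example}

We first identify the possible sets of skeptical explanations. This is a version with hypotheses of the known $\Pi^1_1$-completeness of the well-founded and grounded semantics~\cite{schlipf95,andrews}.

\begin{prp}\label{prp:rep}
Every set $\Cr(M,X)$ is $\Sigma^1_1$. A set $E\subseteq\Hy$ is of the form $\Sk(M,X)$ iff it is $\Pi^1_1$. In that case $M$ and $X$ can be computed from a $\Pi^1_1$ definition of $E$ and its parameter.
\end{prp}

\begin{proof}
Being a complete extension of $F_x$ is arithmetical in $x$ and $M$, so $\Cr(M,X)$ is $\Sigma^1_1$. Further, $x\in\Sk(M,X)$ iff every set $S$ of arguments of $F_x$ with $\Def_{F_x}(S)\subseteq S$ meets $X$. This is $\Pi^1_1$.

Conversely, let $T$ be a tree for $E$ as in (F1). Take arguments $u_n,\bar u_n$ for $n\in\N$ and $p_v,o_v$ for $v\in T$. The support of $u_n$ is $\{n\}$ and all other supports are empty. Let $u_n\att\bar u_n$ and $p_v\att o_v$. If $w=(s,t)$ is a child of $v$ and has length $n+1$, add $o_w\att p_v$. Add also $u_n\att o_w$ if $s(n)=0$, and $\bar u_n\att o_w$ if $s(n)=1$. Let $X=\{p_{\mathrm{root}}\}$.

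Fix $x$ and put $G=\Gr(F_x)$. Then $u_n\in G$ iff $n\in x$, and $\bar u_n\in G$ iff $n\notin x$. Call $(s,t)\in T$ \emph{live} if $x\in[s]$. For a child $w$ of a live node, the attacker of $o_w$ other than $p_w$ belongs to $G$ iff $w$ is not live.

If $x\in E$, the live nodes form a well-founded tree, and induction on it gives $p_v\in G$ for all live $v$. If $x\notin E$, there is an infinite branch $B$ of live nodes. The set $G'=G\setminus\{p_v\mid v\in B\}$ defends no $p_v$ with $v\in B$, because it does not attack $o_w$ for the next node $w$ of $B$. Hence $\Def_{F_x}(G')\subseteq G'$. So $G\subseteq G'$ and $p_{\mathrm{root}}\notin G$.
\end{proof}

We now add preferences. We read $y\prec x$ as ``$y$ beats $x$''.

\begin{definition}
A \emph{preference} is an irreflexive and transitive relation $\prec$ on $\Hy$. For $E\subseteq\Hy$, the set $\Pref(E)$ of \emph{preferred} members consists of those $x\in E$ that no member of $E$ beats. When $\prec$ is $\subsetneq$ we call them \emph{minimal}.
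\end{definition}

\begin{example}\label{ex:prefs}
The following preferences are $F_\sigma$ subsets of $\Hy\times\Hy$.
\begin{itemize}
\item \emph{Cost}: $c(y)<c(x)$, where $c(x)=\sum_{n\in x}w_n\in[0,\infty]$ for weights $w_n\geq0$. Indeed, this says that $c(y)\leq r<c(x)$ for some rational $r$, and $\{y\mid c(y)\leq r\}$ is closed. The weights $1$ give cardinality, and the weights $3^{-n}$ give lexicographic priority.
\item The strict part of any closed preorder. This covers \emph{inclusion}, and \emph{Pareto dominance} over finitely many costs with summable weights.
\item \emph{Irredundancy}: $y$ results from $x$ by deleting a nonempty finite subset.
\end{itemize}
\end{example}

\section{Explanation dialogues}\label{sec:dia}

To prove that no adaptation of a proof theory works, we need a notion of dialogue that is as liberal as possible. Two players, PRO and OPP, take turns. A move is any finite object, coded by a number. Following~\cite{booth}, we attach to a dialogue an \emph{information state}, namely the set of hypotheses under which PRO has won it.

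\begin{definition}
A \emph{dialogue} is a sequence $d\in\N^\N$ of alternating moves, and a \emph{protocol} is a Borel set $W\subseteq\Hy\times\N^\N$. The \emph{information state} of $d$ is $J(d)=\{x\mid(x,d)\in W\}$. The protocol \emph{yields} $x$ if PRO has a strategy such that $x\in J(d)$ for every dialogue $d$ that follows it.
\end{definition}

Finite dialogues and passes are represented by dummy moves. A dialogue in the sense of~\cite{booth} runs through all the options of OPP, so it corresponds to a strategy in our sense.

\begin{lemm}\label{lem:bound}
The set of hypotheses yielded by a protocol is $\Sigma^1_2$.
\end{lemm}

\begin{proof}
Its definition has the form ``there is a strategy such that, for all dialogues, a Borel condition holds''.
\end{proof}

\subsection{Basic and challenge dialogues}

Our positive results use only the grounded game~\cite{modgil} with hypothetical moves~\cite{booth}.

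\begin{definition}
In a \emph{dispute} about $(M,X)$, a \emph{defender} and a \emph{critic} alternately name arguments, the defender first. Under a hypothesis $x$, a move is \emph{legal} if it names an argument of $F_x$ that attacks the previous one or, for the first move, belongs to $X$. The first player to move illegally loses. If neither ever does, the defender loses. The \emph{basic protocol} is the dispute with PRO as defender.
\end{definition}

\begin{lemm}\label{lem:game}
If $x\in\Sk(M,X)$, the defender has a winning strategy under $x$. Otherwise the critic has one.
\end{lemm}

\begin{proof}
Let $G=\Gr(F_x)$. If $G$ meets $X$, the defender starts in $G\cap X$. Every legal attack on a member of $G$ can be answered by an argument that enters $G$ at an earlier stage of the iteration. Stages cannot decrease forever, so the critic eventually moves illegally.

Otherwise, a legal first move lies outside $G$. An argument of $F_x$ outside $G=\Def_{F_x}(G)$ has an attacker that $G$ does not attack. The critic names it, and every legal answer again lies outside $G$. So the critic is never the first to move illegally.
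\end{proof}

To handle preferences, we let OPP propose a better hypothesis. As moves are finite, the proposal is chosen from a countable list of ways to revise the hypothesis of PRO.

\begin{definition}
A \emph{menu} for $E\subseteq\Hy$ is a sequence of Borel maps $\varphi_n:\Hy\to\Hy$ such that, whenever a member of $E$ beats a hypothesis $x$, there is an $n$ with $\varphi_n(x)\in E$ and $\varphi_n(x)\prec x$.

In the \emph{challenge protocol} given by $(\varphi_n)$, OPP first either demands a dispute with PRO as defender, or names a number $n$. In the second case, under the hypothesis $x$, OPP loses unless $\varphi_n(x)\prec x$. If this holds, a dispute follows with OPP as defender, judged under $\varphi_n(x)$.
\end{definition}

These rules are Borel if $\prec$ is. If $(\varphi_n)$ is a menu for $E=\Sk(M,X)$, then
\begin{equation}\label{eq:menu}
\Pref(E)=\{x\in E\mid \text{for all $n$, } \varphi_n(x)\not\prec x \text{ or } \varphi_n(x)\notin E\}.
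\end{equation}
By lemma~\ref{lem:game}, this is exactly the set that the challenge protocol yields.

\begin{example}
In example~\ref{ex:gap} the explanations are closed under supersets, so the maps $\varphi_n(x)=x\setminus\{n\}$ form a menu for inclusion. Suppose that OPP names $2$ and defends $q$, and that PRO attacks with $b_1$. Under $x=\N$, OPP answers $u_1$ and wins. If $x$ is the set of even numbers, neither $u_1$ nor $u_2$ is available under $\varphi_2(x)$, and PRO wins.
\end{example}

\subsection{The trichotomy}

Two patterns decide which form of dialogue is needed. In the first, continuum many hypotheses each have a private rival. In the second, they each have continuum many.

\begin{definition}
A \emph{perfect matching} in $\prec$ is a pair of continuous maps $f,g:\Hy\to\Hy$ such that
\[ g(a)\prec f(a')\iff a=a'. \]
A \emph{perfect fan} is a continuous $f:\Hy\to\Hy$ together with a continuous injective $g:\Hy\times\Hy\to\Hy$ such that, for all $b$,
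\[ g(a,b)\prec f(a')\iff a=a'. \]
\end{definition}

Fixing $b$ turns a fan into a matching, so exactly one case of the following theorem applies.

\begin{thm}\label{thm:tri}
Let $\prec$ be an $F_\sigma$ preference.
\begin{enumerate}
\item Suppose $\prec$ has no perfect matching. Then for all $M,X$ there are $M',X'$ such that the basic protocol for $(M',X')$ yields exactly $\Pref(\Sk(M,X))$.
\item Suppose $\prec$ has a perfect matching but no perfect fan. Then the conclusion of (1) fails for some $M,X$. However, for all $M,X$ some challenge protocol yields exactly $\Pref(\Sk(M,X))$.
\item Suppose $\prec$ has a perfect fan. Then there are $M,X$ such that no protocol yields exactly $\Pref(\Sk(M,X))$.
\end{enumerate}
\end{thm}

The main step is to show that the two patterns are the only obstacles to menus. This needs no assumption on the set of explanations.

\begin{lemm}\label{lem:main}
Let $\prec$ be an $F_\sigma$ preference and let $E\subseteq\Hy$ be arbitrary.
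\begin{itemize}
\item[(i)] If $E$ has no menu of constant maps, then $\prec$ has a perfect matching.
\item[(ii)] If $E$ has no menu, then $\prec$ has a perfect fan.
\end{itemize}
\end{lemm}

\begin{proof}
We treat both parts together. Write $\prec$ as the union of closed relations $R_0\subseteq R_1\subseteq\cdots$. Call $S\subseteq\Hy$ \emph{small} if there are countably many Borel maps such that each $x\in S$ is sent by one of them to a member of $E$ that beats $x$. In part (i) we require the maps to be constant. Subsets and countable unions of small sets are small. For each $y\in E$, the set $\{x\mid y\prec x\}$ is small.

By assumption, the set of hypotheses beaten by members of $E$ is not small. So for some $m$ the set
\[ D=\{x\mid (y,x)\in R_m\text{ for some }y\in E\} \]
is not small. For each $x\in D$ choose $r(x)\in E$ with $(r(x),x)\in R_m$. For finite binary strings $s,t$ put
\[ D(s,t)=\{x\in D\cap[s]\mid r(x)\in[t]\}. \]

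A tuple $(D_1,\dots,D_k)$ of subsets of $D$ is \emph{separated} by Borel sets $B_1,\dots,B_k$ if these cover $\Hy$ and each $D_i\cap B_i$ is small. It is \emph{linked} if no Borel sets separate it. This does not depend on the order of the entries. The entries of a linked tuple are nonempty, since for an empty $D_i$ we could take $B_i=\Hy$. A tuple of strings $(s;t_1,\dots,t_k)$ is a \emph{node} if $(D(s,t_1),\dots,D(s,t_k))$ is linked. As $D$ is not small, the pair of empty strings is a node.

\medskip\noindent\emph{Claim A. Let $(D_1,\dots,D_k)$ be linked. If $D_1$ is covered by a small set and countably many sets $D^j\subseteq D$, then $(D^j,D_2,\dots,D_k)$ is linked for some $j$.}

Otherwise let $B^j_1,\dots,B^j_k$ separate the $j$th tuple. Put $B_1=\bigcap_jB^j_1$ and $B_i=\bigcup_jB^j_i$ for $i\geq2$. A point outside $B_1$ lies in some $B_i^j$ with $i\geq 2$, so these sets cover $\Hy$. Each $D_i\cap B_i$ is contained in a countable union of small sets. Thus the original tuple is separated, a contradiction.

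\medskip\noindent\emph{Claim B. If $(D_1\cap[s],D_2,\dots,D_k)$ is linked, so is $(D_1\cap[s],\dots,D_k\cap[s])$.}

If $B_1,\dots,B_k$ separate the second tuple, then $B_1\cup(\Hy\setminus[s])$ and the sets $B_i\cap[s]$ for $i\geq2$ separate the first.

\medskip\noindent\emph{Claim C. In part (ii), if $(s;t_1,\dots,t_k)$ is a node, then $t_1$ has incompatible extensions $t',t''$ such that $(s;t',t'',t_2,\dots,t_k)$ is a node.}

Put $D_i=D(s,t_i)$. For $j\in\N$ and $e\in\{0,1\}$, let $D^{j,e}$ be the set of $x\in D_1$ such that bit $j$ of $r(x)$ is $e$. Suppose that, for every $j$, the tuple $(D^{j,0},D^{j,1},D_2,\dots,D_k)$ is separated, say by $C^{j,0},C^{j,1},B^j_2,\dots,B^j_k$. Put
\[ B_i=\bigcup_jB^j_i\quad(i\geq2),\qquad B_1=\Hy\setminus\bigcup_{i\geq2}B_i,\qquad S=\bigcup_{j,e}(D^{j,e}\cap C^{j,e}). \]
The set $S$ is small, and so is $D_i\cap B_i$ for $i\geq2$. Define a Borel map $\varphi$ by letting bit $j$ of $\varphi(x)$ be $1$ iff $x\in C^{j,0}$.

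Let $x\in(D_1\cap B_1)\setminus S$. If $x\in C^{j,0}$, then $x\notin D^{j,0}$, so bit $j$ of $r(x)$ is $1$. If $x\notin C^{j,0}$, then $x\in C^{j,1}$ because $x\in B_1$, so bit $j$ of $r(x)$ is $0$. Hence $\varphi(x)=r(x)$, which is a member of $E$ that beats $x$. It follows that $D_1\cap B_1$ is small, so $(D_1,\dots,D_k)$ is separated, a contradiction.

Therefore $(D^{j,0},D^{j,1},D_2,\dots,D_k)$ is linked for some $j$. Each $D^{j,e}$ is the union of the sets $D(s,t)$, where $t$ extends $t_1$, has length greater than $j$ and has $t(j)=e$. Two applications of claim A give $t'$ and $t''$.

\medskip\noindent\emph{Claim D. Let $(s;t_1,\dots,t_k)$ and $(s';t'_1,\dots,t'_l)$ be nodes and let $n\in\N$. There are proper extensions $t$ of $t_1$ and $s''$ of $s'$ such that $(s;t,t_2,\dots,t_k)$ and $(s'';t'_1,\dots,t'_l)$ are nodes and $[t]\times[s'']$ is disjoint from $R_n$.}

Call an extension $t$ of $t_1$, or $s''$ of $s'$, \emph{bad} if the corresponding tuple in the claim is not a node. By claim A, the sets $D(s,t)$ with $t$ bad do not cover $D(s,t_1)$. Choose an uncovered point $x$ and put $y=r(x)$. Then $y\in E\cap[t_1]$, and no initial segment of $y$ is a bad extension of $t_1$.

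By claims A and B, the sets $D(s'',t'_1)$ with $s''$ bad, together with the small set $\{z\mid y\prec z\}$, do not cover $D(s',t'_1)$. Choose an uncovered point $x'$. No initial segment of $x'$ is a bad extension of $s'$, and $(y,x')\notin R_n$. As $R_n$ is closed, sufficiently long initial segments of $y$ and $x'$ are as required.

\medskip
We now prove (ii). At stage $n$ we construct, for every $a\in\{0,1\}^n$, a node
\[ \bigl(s_a;\ (t_{a,b})_{b\in\{0,1\}^n}\bigr). \]
Stage $0$ is the pair of empty strings. To pass to stage $n+1$ we take three steps.
\begin{itemize}
\item In each node, use claim C repeatedly to replace the string with index $b$ by two incompatible extensions, with indices $b0$ and $b1$.
\item Replace the node with index $a$ by two copies, with indices $a0$ and $a1$.
\item For each triple $a,a',b\in\{0,1\}^{n+1}$ with $a\neq a'$ in turn, use claim D to extend $t_{a,b}$ and $s_{a'}$ so that $[t_{a,b}]\times[s_{a'}]$ is disjoint from $R_{n+1}$.
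\end{itemize}
Strings are only ever extended, so incompatibility and disjointness persist. Every string becomes longer at every stage. Writing $a|n$ for the first $n$ bits of $a$, we therefore obtain continuous maps
\[ f(a)=\bigcup_n s_{a|n},\qquad g(a,b)=\bigcup_n t_{a|n,\,b|n}\qquad(a,b\in\Hy). \]

Each set $D(s_{a|n},t_{a|n,b|n})$ is nonempty, so every neighbourhood of $(g(a,b),f(a))$ meets $R_m$. As $R_m$ is closed, $g(a,b)\prec f(a)$. If $a\neq a'$, the third step gives $(g(a,b),f(a'))\notin R_n$ for all large $n$, and so $g(a,b)\not\prec f(a')$. In particular $g(a,b)$ determines $a$. By the first step it then determines $b$. Thus $f,g$ form a perfect fan.

For (i), omit the first step, so that each node is a pair $(s_a;t_a)$. Claim C is not needed, and the same argument gives a perfect matching.
\end{proof}

In the other direction, a fan allows any $\Pi^1_2$ property to be expressed by being preferred.

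\begin{lemm}\label{lem:code}
Let $f,g$ be a perfect fan in a preference $\prec$, and let $C\subseteq\Hy\times\Hy$ be $\Pi^1_1$. Then $E=f[\Hy]\cup g[C]$ is $\Pi^1_1$, and $f(a)\in\Pref(E)$ iff there is no $b$ with $(a,b)\in C$.
\end{lemm}

\begin{proof}
The ranges of $f$ and $g$ are compact, hence closed. As $g$ is injective, a point of its range lies in $g[C]$ iff all its preimages lie in $C$. So $E$ is $\Pi^1_1$.

If $f(a')\prec f(a)$, transitivity gives $g(a',b)\prec f(a)$ and hence $a'=a$, contrary to irreflexivity. So the members of $E$ that beat $f(a)$ are precisely the points $g(a,b)$ with $(a,b)\in C$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:tri}]
(1) Let $E=\Sk(M,X)$. By lemma~\ref{lem:main}(i), some countable $E_0\subseteq E$ beats the same hypotheses as $E$. These hypotheses form a Borel set, so $\Pref(E)$ is $\Pi^1_1$. Apply proposition~\ref{prp:rep} and lemma~\ref{lem:game}.

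(2) By lemma~\ref{lem:main}(ii), every set $\Sk(M,X)$ has a menu, and (\ref{eq:menu}) gives the protocol. For the negative claim, let $f,g$ be a perfect matching and note that $g$ is injective. Take $C\subseteq\Hy$ that is $\Pi^1_1$ but not $\Sigma^1_1$. As in lemma~\ref{lem:code}, the set $E=f[\Hy]\cup g[C]$ is $\Pi^1_1$, and $f(a)\in\Pref(E)$ iff $a\notin C$. So $\Pref(E)$ is not $\Pi^1_1$. By proposition~\ref{prp:rep}, $E$ is a set of skeptical explanations and $\Pref(E)$ is not.

(3) By (F2), choose a $\Pi^1_1$ set $C$ such that $\{a\mid\forall b\ (a,b)\notin C\}$ is not $\Sigma^1_2$. For the set $E$ of lemma~\ref{lem:code}, this is the preimage of $\Pref(E)$ under $f$. So $\Pref(E)$ is not $\Sigma^1_2$. Apply proposition~\ref{prp:rep} and lemma~\ref{lem:bound}.
\end{proof}

All three cases occur among familiar preferences.

\begin{example}\label{ex:class}
We classify the preferences of example~\ref{ex:prefs}.

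\emph{Cost} is in case (1). Given a matching, choose $a\neq a'$ with $c(f(a))\leq c(f(a'))$. Then $g(a)\prec f(a')$, a contradiction.

\emph{Pareto dominance over two summable costs} is also in case (1). Given a matching, there are a cost, say $c_1$, and a rational $\rho$ with $c_1(g(a))<\rho<c_1(f(a))$ for uncountably many $a$. Choose two of them, $a\neq a'$, with $c_2(f(a))\leq c_2(f(a'))$. Again $g(a)\prec f(a')$.

For the remaining preferences, write $\langle x_0,\dots,x_{k-1}\rangle$ for $\{kn+i\mid i<k,\ n\in x_i\}$, write $\bar a$ for $\N\setminus a$, and write $b+1$ for $\{n+1\mid n\in b\}$.

\emph{Irredundancy} is in case (2). The maps $f(a)=\langle a,\bar a,\{0\}\rangle$ and $g(a)=\langle a,\bar a,\emptyset\rangle$ form a matching. There is no fan, since only countably many hypotheses beat a given one.

\emph{Inclusion} is in case (3), by the fan $f(a)=\langle a,\bar a,\N\rangle$, $g(a,b)=\langle a,\bar a,b+1\rangle$.

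\emph{Pareto dominance over three summable costs} can be in case (3). Take $c_i(\langle x_0,x_1,x_2\rangle)=\sum_{n\in x_i}3^{-n}$ and the same $f,g$. On their ranges $c_0+c_1$ is constant and $c_0$ determines $a$, so they again form a fan.
\end{example}

\begin{remark}
Menus depend on the framework. For a Borel preference, one menu serves all frameworks iff every hypothesis is beaten by only countably many others. Necessity follows by taking singletons for $E$. Sufficiency is the Lusin--Novikov theorem~\cite{kechris}, by which a Borel relation with countable sections is covered by the graphs of countably many Borel maps.
\end{remark}

\subsection{Credulous explanation dialogues}

The obstacle in case (3) is specific to skeptical explanation, and it needs frameworks that leave some arguments undecided.

\begin{prp}\label{prp:cred}
Let $\prec$ be any Borel preference, $M$ an AAF and $X$ an observation.
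\begin{enumerate}
\item Some protocol yields exactly $\Pref(\Cr(M,X))$.
\item If every $F_x$ has just one complete extension, then the basic protocol for some $(M',X')$ yields exactly $\Pref(\Sk(M,X))$.
\end{enumerate}
In both cases, the existence of a preferred explanation is a $\Sigma^1_2$ statement.
\end{prp}

\begin{proof}
The set $E=\Cr(M,X)$ is $\Sigma^1_1$, and so is the set $B$ of hypotheses beaten by its members. By proposition~\ref{prp:rep}, $\Hy\setminus B=\Sk(M_1,X_1)$ and $\Hy\setminus E=\Sk(M_2,X_2)$ for suitable $M_i,X_i$. Let OPP choose whether PRO defends $X_1$ or OPP defends $X_2$. By lemma~\ref{lem:game}, this protocol yields $E\setminus B=\Pref(E)$.

In (2), $E=\Sk(M,X)$ is also $\Pi^1_1$. Hence $E\setminus B$ is $\Pi^1_1$, and proposition~\ref{prp:rep} applies. Finally, $\exists x\,(x\in E\wedge x\notin B)$ is $\Sigma^1_2$.
\end{proof}

\section{Absoluteness of preferred explanations}\label{sec:abs}

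One selects explanations in order to draw further conclusions from them. We show that these conclusions can depend on the model of set theory exactly when dialogues fail.

\begin{definition}
Fix a coded Borel preference. A \emph{prediction problem} $(M,X,X')$ asks whether $\Pref(\Sk(M,X))$ meets $\Sk(M,X')$. It is \emph{absolute} if it has the same answer in the universe, in all its forcing extensions, and in all their inner models of ZFC that contain the codes of the preference and the problem.
\end{definition}

For $X'=X$, the problem asks whether a preferred skeptical explanation exists.

\begin{thm}\label{thm:abs}
For an $F_\sigma$ preference, coded as a union of closed sets, the following are equivalent.
\begin{enumerate}
\item It has no perfect fan.
\item For all $M,X$, some protocol yields exactly $\Pref(\Sk(M,X))$.
\item Every prediction problem is absolute.
\end{enumerate}
\end{thm}

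\begin{proof}
The first two are equivalent by theorem~\ref{thm:tri}.

Assume (1). Let $p$ code the preference and a prediction problem, and let $E=\Sk(M,X)$. Every model under consideration contains $L[p]$. Being a preference is $\Pi^1_1$ in $p$, and having a perfect fan is $\Sigma^1_2$ in $p$. So by (F3), $\prec$ is a preference without a fan in $L[p]$. Lemma~\ref{lem:main}, applied inside $L[p]$, gives a menu $(\varphi_n)$ for $E$. Being a menu is expressed by
\[ \forall x\,\forall y\ \bigl[\,y\notin E\ \vee\ y\not\prec x\ \vee\ \exists n\,(\varphi_n(x)\in E\wedge\varphi_n(x)\prec x)\,\bigr], \]
which is $\Pi^1_2$ because $E$ is $\Pi^1_1$. By (F3), the same codes define a menu in each of the models. In each of them, the problem therefore asks whether the right-hand side of (\ref{eq:menu}) meets $\Sk(M,X')$. This is a single $\Sigma^1_2$ statement with parameters in $L[p]$, so (F3) gives (3).

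Assume now that $f,g$ form a perfect fan, and let $p$ code $\prec$, $f$ and $g$. By (F4), there is a set $C$, $\Pi^1_1$ in $p$, such that $a\in L[p]$ iff $(a,b)\in C$ for some $b$. Apply proposition~\ref{prp:rep} twice and take the disjoint union of the two AAFs. This gives a problem, computable from $p$, with
\[ \Sk(M,X)=f[\Hy]\cup g[C],\qquad \Sk(M,X')=f[\Hy]. \]
Being a fan is $\Pi^1_1$ in $p$. So by (F1) and (F3), these equations and lemma~\ref{lem:code} hold in each of the models that contain $p$. In each of them the answer is yes iff some $a\in\Hy$ lies outside $L[p]$. It is thus no in $L[p]$ and yes after a Cohen real is added.
\end{proof}

\begin{remark}\label{rem:gdelta}
The theorem does not extend to all Borel preferences. Read $x\in\Hy$ as a code for a sequence $x_0,x_1,\dots$ in $\Hy$, and write $0y$ and $1x$ for the results of prefixing a bit. Let $0y\prec 1x$ iff $y\neq x_n$ for all $n$, with no other pairs related. This preference is a countable intersection of open sets. It has no perfect matching, as only countably many hypotheses $0y$ fail to beat a given $1x$.

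There is a parameter-free $\Pi^1_1$ set $C$ that is provably contained in $L$ and is uncountable in $L$~\cite{kechris75}. Let $X'$ be explained by all hypotheses $1x$, and $X$ by these and all $0y$ with $y\in C$. The answer to this prediction problem is yes iff $C$ is countable. That is false in $L$ and true once $\omega_1^L$ is collapsed.
\end{remark}

\section{Abduction in logic programming}\label{sec:lp}

We first check that our results apply to countable ground programs. We then show that finite programs suffice for the negative results on minimality.

\subsection{Programs and AAFs}

A rule has the form $C\leftarrow A_1,\dots,A_k,\negf B_1,\dots,\negf B_l$. A rule with variables stands for its ground instances. For a set $S$ of atoms, let $\Gamma(S)$ be the least model of the program obtained by deleting the rules with some $B_i\in S$ and dropping the remaining negative premises. The \emph{skeptical consequences} of a program are the atoms true in all its partial stable models. They form the least fixed point of $\Gamma^2$~\cite{przymusinski,vangelder}.

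\begin{definition}
An \emph{ALP} consists of a countable ground program $P$ and a set $U=\{h_n\mid n\in\N\}$ of abducible facts. A hypothesis $x$ \emph{skeptically explains} an atom $Q$ if $Q$ is a skeptical consequence of $P_x=(P\setminus U)\cup\{h_n\mid n\in x\}$. The ALP is \emph{finite} if $P$ and $U$ are the sets of ground instances of finitely many rules and facts.
\end{definition}

The following correspondence goes back to Dung~\cite{dung} and Wu et al.~\cite{wu}. We include the proof because our ground programs are infinite.

\begin{prp}\label{prp:lp}
The sets of skeptical explanations of atoms in ALPs are exactly the sets $\Sk(M,X)$. Hence theorems~\ref{thm:tri} and~\ref{thm:abs} hold for ALPs as well.
\end{prp}

\begin{proof}
Given an ALP, take as arguments the finite derivations from $P\cup U$, with negative premises left as assumptions. The support of an argument consists of the indices of the abducible facts it uses. An argument with conclusion $B$ attacks those that assume $\negf B$. Fix $x$, and let $S$ be the set of conclusions of a set $Z$ of arguments of $F_x$. For the program $P_x$, the set $\Gamma(S)$ consists of the conclusions of the arguments of $F_x$ that $Z$ does not attack. So $\Gamma^2(S)$ consists of the conclusions of $\Def_{F_x}(Z)$. By transfinite induction, $x$ explains $Q$ iff $\Gr(F_x)$ contains an argument for $Q$.

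Conversely, given $M$ and $X$, take the rules
\[
\begin{array}{ll}
\mathit{in}(\alpha)\leftarrow h_{n_1},\dots,h_{n_k},\negf\mathit{out}(\alpha) & \text{if }\supp(\alpha)=\{n_1,\dots,n_k\},\\
\mathit{out}(\alpha)\leftarrow\mathit{in}(\beta) & \text{if }\beta\att\alpha,\\
Q\leftarrow\mathit{in}(\alpha) & \text{if }\alpha\in X.
\end{array}
\]
At each stage $S$ of the iteration of $\Gamma^2$, the arguments marked \emph{out} are those attacked by the set $Z$ of arguments marked \emph{in}. The arguments marked \emph{in} by $\Gamma^2(S)$ then form $\Def_{F_x}(Z)$. So $\mathit{in}(\alpha)$ is a skeptical consequence of $P_x$ iff $\alpha\in\Gr(F_x)$, and $Q$ is one iff $x\in\Sk(M,X)$.
\end{proof}

\begin{remark}
In an acyclic program, the atoms have levels in $\N$ that decrease from the head of each rule to its body. Every attacker then has a conclusion of lower level than its target. So each $F_x$ is well-founded and has one complete extension~\cite{dung}, and proposition~\ref{prp:cred}(2) applies. The failure of dialogues thus arises only once the acyclicity requirement of~\cite{inoue} is dropped, as it is in~\cite{booth}.
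\end{remark}

\subsection{Minimal explanations of finite programs}

In the programs below no abducible is initially a fact. Each assumed fact contributes its own argument. Minimality of the hypothesis therefore coincides with minimality of the added arguments and attacks, the criterion proposed in~\cite{booth}. We use the notation of example~\ref{ex:class}.

\begin{thm}\label{thm:lp}
From a parameter-free $\Pi^1_2$ formula $\psi(a)$ one can compute a finite ALP and an atom $Q$ for which ZFC proves the following: $Q$ has a skeptical explanation, and its minimal skeptical explanations are exactly the hypotheses $\langle a,\bar a,\N,\N\rangle$ such that $\psi(a)$ holds. The ALP has one constant, one unary function symbol and one unary abducible predicate.
\end{thm}

\begin{proof}
Write $\psi(a)$ as $\forall b\ (a,b)\notin C$, where $C$ is parameter-free $\Pi^1_1$. Let
\[
\begin{aligned}
E={}&\{\langle a,\bar a,\N,\N\rangle\mid a\in\Hy\}\\
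&\cup\{\langle a,\bar a,b,d\rangle\mid (a,b)\in C,\ d\text{ is infinite},\ 0\notin d\}.
\end{aligned}
\]
This set is nonempty and parameter-free $\Pi^1_1$. No member of the second kind is minimal, because an element can be deleted from $d$. Two comparable members of $E$ have the same $a$, because they contain both $a$ and its complement. Hence $\langle a,\bar a,\N,\N\rangle$ is minimal iff there is no $b$ with $(a,b)\in C$, that is, iff $\psi(a)$ holds.

Proposition~\ref{prp:rep} gives a computable AAF $M$ and an observation $X$ with $\Sk(M,X)=E$. All its supports have at most one element. Code its arguments by numerals built from $0$ and $\mathit{succ}$. The relations $\mathit{free}(v)$ (the support of $v$ is empty), $\mathit{needs}(v,n)$ (it is $\{n\}$), $\mathit{attacks}(w,v)$ and $\mathit{obs}(v)$ (that is, $v\in X$) are decidable. From algorithms for them one can construct a finite negation-free program whose least model defines them~\cite{lloyd}. Make $h$ abducible and add the rules
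\[
\begin{array}{ll}
\mathit{present}(v)\leftarrow\mathit{free}(v), &
\mathit{present}(v)\leftarrow\mathit{needs}(v,n),h(n),\\
\mathit{in}(v)\leftarrow\mathit{present}(v),\negf\mathit{out}(v),\qquad &
\mathit{out}(v)\leftarrow\mathit{attacks}(w,v),\mathit{in}(w),\\
Q\leftarrow\mathit{obs}(v),\mathit{in}(v).
\end{array}
\]
Under a hypothesis $x$ and for every $S$, the set $\Gamma(S)$ gives the four relations their intended meaning and marks exactly the arguments of $F_x$ as present. So $\Gamma$ acts on \emph{in}, \emph{out} and $Q$ as in the proof of proposition~\ref{prp:lp}. The set of skeptical explanations of $Q$ is therefore $E$. All steps are effective and are carried out in ZFC.
\end{proof}

\begin{cor}\label{cor:lp}
For finite ALPs, with infinite hypotheses allowed, the following hold.
\begin{enumerate}
\item There are a program and an atom whose set of minimal skeptical explanations is not the set yielded by any protocol.
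\item Existence of a minimal skeptical explanation is complete for the parameter-free $\Sigma^1_3$ sets of integers, under many-one reductions.
\item There are a program and an atom that has a skeptical explanation, and has a minimal one iff some set of integers lies outside $L$. If ZFC is consistent, it neither proves nor refutes that a minimal one exists.
\end{enumerate}
\end{cor}

\begin{proof}
For (1), let $\psi$ define the $\Pi^1_2$ set in (F2). That set is a continuous preimage of the set of minimal explanations, so lemma~\ref{lem:bound} applies.

For (2), the set $E$ of explanations is $\Pi^1_1$ uniformly in the program, by the proofs of propositions~\ref{prp:rep} and~\ref{prp:lp}. Thus $\exists x\,[x\in E\wedge\forall y\,(y\subsetneq x\to y\notin E)]$ is $\Sigma^1_3$. Conversely, a parameter-free $\Sigma^1_3$ set has the form $\{n\mid\exists a\,\psi(n,a)\}$ with $\psi$ in $\Pi^1_2$. Theorem~\ref{thm:lp}, applied for each $n$, gives the reduction.

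For (3), let $\psi(a)$ be $a\notin L$ and use (F4).
\end{proof}

\section{Related work}\label{sec:rel}

Our model, the hypothetical moves and the information states are adapted from Booth et al.~\cite{booth}, who consider finite AFs. The AAFs built in proposition~\ref{prp:rep} have independently selectable abducible arguments. So theorem~\ref{thm:tri}(3) also applies to the countable version of Sakama's model~\cite{sakama}.

For finite ground programs, Eiter, Gottlob and Leone~\cite{egl} analyse the complexity of abduction, and Alferes, Pereira and Swift~\cite{alferes} give a proof procedure under the well-founded semantics. In the infinite case without abduction, the well-founded and grounded semantics are $\Pi^1_1$-complete, as shown by Schlipf~\cite{schlipf95} and by Andrews and San Mauro~\cite{andrews}. Xu and Luo~\cite{xu} treat finitary AFs.

Closest to corollary~\ref{cor:lp} is Schlipf's result~\cite{schlipf87} that the existence of a countably infinite minimal model in circumscription is $\Sigma^1_2$-complete. Eiter and Gottlob~\cite{eg} reach the same level for disjunctive programs with function symbols, and the coding in theorem~\ref{thm:lp} is a form of their saturation technique. By (F3), problems at that level cannot be changed by forcing. Schlipf does find dependence on set theory for circumscription, by using uncountable models. Here it arises over a fixed countable Herbrand universe.

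The proof of lemma~\ref{lem:main} follows a familiar pattern of descriptive set theory, in which failure to belong to a $\sigma$-ideal produces a perfect obstruction~\cite{miller}. Linked tuples are modelled on the inseparable families in the proof of Novikov's separation theorem~\cite{kechris}. Part (i) is close to known perfect set theorems, such as Feng's on open partitions~\cite{feng}. Harrington, Marker and Shelah~\cite{hms} prove a different dichotomy for Borel orders, concerning perfect antichains. To our knowledge, part (ii) and its consequences for dialogues and absoluteness are new.

\section{Conclusions and Future work}\label{sec:con}

For countable frameworks and $F_\sigma$ preferences, we determined when dialogues can be made to yield just the preferred skeptical explanations. If this can be done for all frameworks, then one exchange of roles is enough. If it cannot, then the consequences of preferred explanations can depend on the model of set theory. Costs and Pareto dominance over two summable costs are on the good side. Inclusion is not, even for finite programs.

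Two questions remain. The first is to classify all Borel preferences, where remark~\ref{rem:gdelta} shows that fans are no longer the only obstacle to absoluteness. The second is to find classes of programs and preferences for which a menu can be computed from the program.

\end{document}
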